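# A Square-Root-Logarithmic Gap Between Monotone and Solomonoff Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solomonoff's predictor weighs all programs that print the observed data, whereas monotone complexity keeps only the shortest one. Levin conjectured that the resulting code lengths $KM$ and $Km$ agree within a constant. Gács refuted this, and Day showed that on binary strings of length $n$ they can differ by about $\log\log n$. We prove that they can differ by $\Omega(\sqrt{\log n})$, an exponentially larger amount. The proof uses a random multi-scale order of requests, under which an online allocator cannot pack program intervals both densely and in accordance with the tree of outputs.

## 1 Introduction

There are two standard ways of turning a universal monotone machine into a predictor. One can add up the weights of all programs that print the data $x$, which gives Solomonoff's prior $M(x)=2^{-KM(x)}$ [Sol64, ZL70]. Or one can keep only the shortest such program, whose length is the monotone complexity $Km(x)$ [Lev73]. These are the ideal forms of Bayesian prediction and of the minimum description length principle. The difference $Km(x)-KM(x)\ge0$ is the extra cumulative log-loss of the second method.

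For prefix machines the analogous difference is bounded, by the coding theorem. For monotone machines the standard estimate is only $O(\log\ell(x))$, where $\ell(x)$ is the length of $x$. Chernov and Hutter [CH05] stress that terms of this size matter in prediction: they can reappear in the exponent of an error bound, and $KM$ and $Km$ behave very differently as predictors [Hut03]. How far apart are the two complexities really?

Levin conjectured that the difference is bounded. Gács [Gác83] disproved this. Over an infinite alphabet he obtained a logarithmic gap, but for binary strings his lower bound grows like an inverse Ackermann function. Day [Day11] proved that for every $c<1$ the gap exceeds $c\log\log\ell(x)$ for infinitely many binary $x$; see also [SUV17, Ch. 5]. To our knowledge this is the best published order of growth.

**What's new.** We raise the lower bound from $\log\log n$ to $\Omega(\sqrt{\log n})$ (Theorem 2). Thus the shortest program can carry as little as a $2^{-\Omega(\sqrt{\log n})}$ share of $M(x)$, which is less than any negative power of $\log n$.

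We take from Gács and Day the view of the problem as an allocation game, and the idea of accumulating waste by recursive calls. Their successive calls need separate scales, which makes the strings very long. We count only space that has actually been allocated, so all calls in one step of the recursion can use the same scale. It is then enough to force a tiny amount of waste per step. The main work is to force waste $2^{-O(s^2)}$, on a tree of height $2^{O(s^2)}$, against an allocator that already uses about $2^s$ times the requested space. The tools for this are a packing condition of Carleson type and the selection of maximal dyadic intervals, both familiar from harmonic analysis.

**Contents.** Section 2 fixes notation. Section 3 states the bound and the finite game behind it. Sections 4 and 5 construct and analyze the basic random order of requests. Section 6 uses it to win the game, and Section 7 derives the bound. Section 8 concludes.

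## 2 Notation & Definitions

**Strings and semimeasures.** Strings are binary, $\epsilon$ is the empty string, and logarithms are to base 2. A semimeasure is a function $\nu\ge0$ with $\nu(\epsilon)\le1$ and $\nu(x)\ge\nu(x0)+\nu(x1)$. It is *enumerable* if it can be computably approximated from below.

**Monotone and Solomonoff complexity.** Fix a universal monotone machine. A program $p$ *describes* $x$ if on input $p$ the machine prints a string beginning with $x$. This relation is enumerable. If two programs are comparable (one is a prefix of the other), then so are any strings they describe.

$Km(x)$ is the least length of a program describing $x$. $M(x)=2^{-KM(x)}$ is the probability that some prefix of a sequence of fair coin flips describes $x$. For every enumerable semimeasure $\nu$ we have $\nu=O(M)$ [ZL70].

**Families of intervals.** We write $|H|$ for Lebesgue measure. Dyadic intervals are half-open, so any two are nested or disjoint. A finite family $\mathcal F$ of dyadic intervals has *weight* and *area*
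$$w(\mathcal F)=\sum_{I\in\mathcal F}|I|,\qquad a(\mathcal F)=\Big|\bigcup\mathcal F\Big|.$$
Let $\mathcal F|Q$ consist of the members contained in $Q$. We call $\mathcal F$ *$z$-supported by* a set $H$ if
$$|H\cap I|\ \ge\ z\,w(\mathcal F|I)\qquad\text{for all }I\in\mathcal F.$$

**Lemma 1.**

1. *If $\mathcal F$ is $z$-supported by $H$, then so is every subfamily, and $|H\cap Q|\ge z\,w(\mathcal F|Q)$ for every dyadic interval $Q$.*
2. *A union of families that are $z_i$-supported by $H$ is $(\sum_i1/z_i)^{-1}$-supported by $H$. A union of families that are $z$-supported by pairwise disjoint subsets of $H$ is $z$-supported by $H$.*
3. *If $\mathcal F$ is $z$-supported by $H$, then its members with $|H\cap I|<\lambda z|I|$ have weight at most $\lambda\,a(\mathcal F)$.*
4. *If $|H\cap I|\ge\eta|I|$ for all $I\in\mathcal F$, then some subset of $H$ of measure $\eta\,a(\mathcal F)$ has the same property.*

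*Proof.* For 1, sum over the maximal members inside $Q$. Part 2 follows from 1. For 3, each maximal member among those in question has $w(\mathcal F|I)<\lambda|I|$. For 4, go through the members in order of increasing length, and enlarge the chosen set inside $I$ until it has measure exactly $\eta|I|$ there. ∎

## 3 The Bound and the Game

**Theorem 2.** *There is a constant $c>0$ such that for all sufficiently large $n$ some binary string $x$ with $\ell(x)\le n$ satisfies*
$$Km(x)-KM(x)\ \ge\ c\sqrt{\log n}.$$

No past observation protects against this loss. Put $m=2^{-Km}$, $m(y|x)=m(xy)/m(x)$ and $M(y|x)=M(xy)/M(x)$.

**Corollary 3.** *For every $x$ and all sufficiently large $n$ there is a $y$ with $\ell(y)\le n$ and*
$$\log\frac{M(y|x)}{m(y|x)}\ \ge\ \frac c2\sqrt{\log n}.$$

*Proof.* Up to constants depending on $x$, we have $Km(y)\le Km(xy)$ and $KM(xy)\le KM(y)$. Take $y$ from Theorem 2. ∎

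**Parameters.** Throughout, $s$ is a sufficiently large integer, and
$$A=2^{s-3},\quad u=6s,\quad d=1000s,\quad \delta=2^{-3s},\quad b=2^{10s},\quad \varepsilon=\delta/b,$$
$$B=4^d,\quad \theta=B^{-3},\quad \eta_0=\theta^u/4,\quad N=B^{d+1}b^s,\quad \Delta=2^N.$$
We also put $z_j=5^{-j-3}$, $\kappa=0.93$ and $D=10^4$. Both $N$ and $1/\eta_0$ are $2^{\Theta(s^2)}$, and
$$\theta\le\frac{\varepsilon z_d}{2uB},\qquad \theta\le\frac\delta4. \tag{1}$$

**The game.** Take the complete $\Delta$-ary tree of height $N$. The level of a node $v$ is $|v|$, the root having level 0. "Below $v$" includes $v$ itself. The *space* is an interval $[0,Z)$ with $Z$ a positive integer, divided into equal dyadic *atoms* of length at most $\Delta^{-N}$.

The *client* calls distinct leaves one at a time and may stop at any moment. After each call the *server* assigns to that leaf a union of empty atoms, of measure at most $A\Delta^{-N}$. These atoms are *filled* from then on.

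A *cell* of level $l<N$ is a dyadic interval of length $\Delta^{-l}$. It is *pure for* a node $v$ of level $l$ if all its filled points belong to leaves below $v$. At the end of the play, a node $v$ is *starved* if more than half of the leaves below it have been called, and every cell $I$ pure for $v$ has an empty part of measure at least $\eta_0|I|$. The client wins if on some level $l<N$ at least half of the nodes are starved.

**Theorem 4.** *For all sufficiently large $s$, the client has a winning strategy, whatever $Z$ and the size of the atoms.*

The game is finite and has perfect information. It therefore suffices to beat each deterministic strategy of the server. We fix one until the end of Section 6 and let the client play at random.

**Live cells.** A cell is *live* if it is at least one quarter filled and is pure for some node. This node is unique and is called its *owner*. A cell that stops being live never becomes live again. We use three facts.

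* **(L1)** If $J\subseteq I$ are live, then the owner of $J$ is below the owner of $I$. Indeed, a filled point of $J$ belongs to a leaf below both owners.
* **(L2)** The live cells owned below $v$ have area at most $4A\Delta^{-|v|}$. Indeed, the maximal ones are disjoint and one quarter filled by leaves below $v$.
* **(L3)** If a cell is live at two moments, and no leaf below its owner is called in between, then its contents have not changed.

## 4 Schedulers

**Runs and stacks.** A *scheduler* of height $h$ is a randomized procedure. Started at a node $v$, it outputs distinct nodes lying $h$ levels below $v$. The nodes at this distance are its *bottom nodes*. The nodes below $v$ at smaller distance form its *region*. A bottom node that is never output is *missed*.

One execution is a *run*, and every run uses fresh randomness. After each output $y$ the run is suspended. Until it resumes, the client calls only leaves below $y$, possibly none. No other calls take place during the run.

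For a scheduler $S$, the *stack* $S^n$ is defined as follows. We put $S^1=S$. For $n>1$, run $S$, and whenever it outputs $y$, run $S^{n-1}$ at $y$ and forward its outputs. The runs of $S$ that make up a run of $S^n$ are its *layer runs*. If $S$ misses each bottom node with probability at most $q$, then $S^n$ misses each with probability at most $nq$.

**Tracking empty points.** An *$\eta$-configuration* $(\mathcal F,H)$ for a run $R$ is determined by the play before $R$ starts. It consists of:

* a family $\mathcal F$ of live cells with owners in the region of $R$;
* a set $H$ of empty points with $|H\cap I|\ge\eta|I|$ for all $I\in\mathcal F$;
* for each point of $H$ a node, its *address*.

We require that points in $I\in\mathcal F$ have addresses below the owner of $I$. We also require, for each node $y$, that the points with address below $y$ have measure at most $4A\Delta^{-|y|}$.

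Suppose $\mathcal F$ is a family of live cells owned in the region, each with an empty fraction of at least $\eta$. Then it has a *standard configuration*. Choose $H$ by Lemma 1(4), so that $|H|=\eta\,a(\mathcal F)$, and address each point to the owner of the smallest member containing it. The two requirements follow from (L1) and (L2). Subsets of $H$ always inherit their addresses.

A point of $H$ is *passed* by $R$ once $R$ outputs a node below which its address lies. Define

* $\mathrm{Lost}(R)$: the points of $H$ filled during $R$ at a moment when they have not been passed;
* $\mathrm{Kept}(R)$: the points of $H$ that are neither filled nor passed when $R$ ends.

The *survivors* are the members of $\mathcal F$ that are live when $R$ ends.

Now let $R$ be a run of a stack $S^n$. For a layer run $r$, let $\mathcal F_r$ consist of the members of $\mathcal F$ that are owned in the region of $r$ and are live when $r$ starts. Put $H_r=H\cap\bigcup\mathcal F_r$. By (L3), $(\mathcal F_r,H_r)$ is an $\eta$-configuration for $r$. A member of $\mathcal F$ is *idle* if its owner lies in the region of no layer run.

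**Lemma 5.**

1. *$\sum_ra(\mathcal F_r)\le n\,a(\mathcal F)$.*
2. *The sets $\mathrm{Lost}(r)$ are disjoint subsets of $\mathrm{Lost}(R)$.*
3. *Suppose that for each $r$ a subfamily of $\mathcal F_r$ is $z$-supported by $\mathrm{Kept}(r)$. Then the survivors in all these subfamilies together are $z$-supported by $\mathrm{Kept}(R)$.*
4. *An idle survivor $I$ is unchanged, and $H\cap I\subseteq\mathrm{Kept}(R)$.*

*Proof.* By (L1), runs starting on the same level have disjoint sets $\bigcup\mathcal F_r$. This gives 1.

Suppose a point lies in both $H_r$ and $H_{r'}$, with $r\ne r'$. Its address is below both starting nodes, so we may assume that $r'$ starts below an output of $r$. When $r'$ starts, the point is still empty and has already been passed by $r$. Hence it is neither lost nor kept by $r$. So the sets $\mathrm{Lost}(r)$ are pairwise disjoint, and so are the sets $\mathrm{Kept}(r)$. A point of $H_r$ cannot be passed by $R$ before it is passed by $r$, which gives 2.

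By (L3), a survivor $I\in\mathcal F_r$ does not change between the ends of $r$ and $R$. Thus $\mathrm{Kept}(r)\cap I\subseteq\mathrm{Kept}(R)$, and Lemma 1(2) gives 3. Finally, $R$ has no output below the owner of an idle cell, which gives 4. ∎

**The basic scheduler.** We define $S_j(q)$, of height $B^j$, for $q\le1/B$. It begins by *blocking* each bottom node independently with probability $q/12$. If $j=0$, it then outputs the unblocked bottom nodes in order. If $j>0$, it continues from its starting node as follows.

1. *First sweep:* run $S_{j-1}(1.1\,q/B)^B$.
2. Toss a coin. With probability $1/3$, make a *second sweep:* run $S_{j-1}(1/(2B))^B$.

An output of a sweep is forwarded unless it is blocked or has been forwarded before.

By induction, $S_j(q)$ misses each bottom node with probability at most
$$\frac q{12}+1.1\,q\Big(\frac23+\frac13\cdot\frac12\Big)=q. \tag{2}$$

The first sweep is allowed to miss $1.1$ times more than the whole scheduler. Over many scales this makes it expensive for the server to give up on everything that has been skipped so far. Second sweeps offer the server new chances to fill its cells, but only a third of the runs have one.

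**Typical plays.** We use the Hoeffding–Azuma inequality [Hoe63, Azu67] in the following form. Let $X_1,X_2,\dots$ be revealed in turn, with $0\le X_i\le x_i$. Suppose each $x_i$ is known before $X_i$ is revealed, and always $x_i\le\rho$ and $\sum_i x_i\le\sigma$. Then $\sum_i X_i$ differs from the sum of its conditional means by more than $\lambda$ with probability at most $2\exp(-2\lambda^2/(\rho\sigma))$.

Here is the first application. Suppose a run with an $\eta$-configuration begins by marking each bottom node independently with probability $p$. For each $I\in\mathcal F$ we shall use the estimate
$$\big|\{\xi\in H\cap I:\ \text{the address of }\xi\text{ is below no unmarked bottom node}\}\big|\ \ge\ p\eta|I|/2. \tag{E1}$$
The left side has mean at least $p\eta|I|$. Each bottom node contributes at most $\rho=4A|I|/\Delta$, and we can take $\sigma=|I|$.

Two more estimates, (E2) and (E3), appear below. In (E1) we will always have $p,\eta\ge2^{-O(s^3)}$. For all three estimates, $\lambda^2/(\rho\sigma)\ge\Delta\,2^{-O(s^3)}$. So each instance fails with probability at most $e^{-\sqrt\Delta}$.

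A play involves $\Delta^{O(N)}$ nodes, runs and live cells. Each application of Lemma 6 below uses $\Delta^{O(N)}$ estimates and $\Delta^{O(N)}$ recursive applications, nested to depth at most $d$. Altogether the analysis uses $\Delta^{O(sN)}$ estimates. All its constructions make sense whether or not the estimates hold.

Call a play *typical* if all these estimates hold. Since $\Delta=2^N$, a union bound shows that a play is typical with probability $1-o(1)$ as $s\to\infty$.

## 5 Empty Space Persists

The next lemma is the heart of the proof. A cell of rank $k$ has lost roughly a factor $\theta^k$ of its empty space. The lemma says that each such factor $\theta$ costs the server half of its live cells, apart from a term that decays exponentially with the number of scales.

Put $\beta=\varepsilon z_d\theta^u/N=2^{-O(s^2)}$. It serves only to keep (E1) applicable.

**Lemma 6.** *Let $0\le j\le d$, $0\le t\le u$, $n\ge B$ and $nq\le1$. Put $h=nB^j$ and $\omega=q/B^j$, and assume $\omega\ge\varepsilon/N$ and $\eta\ge\beta^{d+1-j}$. Let $R$ be a run of $S_j(q)^n$ with an $\eta$-configuration $(\mathcal F,H)$, and put*
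$$Y=\frac{48\,|\mathrm{Lost}(R)|}{\eta\omega}.$$
*From the play up to the end of $R$ one can assign to each survivor a rank in $\{0,\dots,t\}$ so that in a typical play:*

*(a) for each $k<t$, the survivors of rank $k$ are $\eta\omega z_j\theta^k$-supported by $\mathrm{Kept}(R)$;*

*(b) we have*
$$\sum_{\text{survivors }I}2^{\mathrm{rank}(I)}|I|\ \le\ w(\mathcal F)+D^t\Big(\kappa^jY+\frac{j\,h\,a(\mathcal F)}B\Big).$$

*Proof.* For $t=0$ there is nothing to prove. Let $t\ge1$ and use induction on $j$. Write $a=a(\mathcal F)$ and $g=B^j$, so that $g\le h/B$, $q=\omega g$ and $\omega h\le1$. The letter $r$ ranges over the layer runs of $R$.

**Step 1: Idle and safe cells.** Give the idle survivors rank 0. The members of $\mathcal F$ lie on at most $h$ levels, so $w(\mathcal F|I)\le h|I|$. By Lemma 5(4), the idle survivors are $\eta\omega$-supported by $\mathrm{Kept}(R)$.

Call $I\in\mathcal F_r$ *safe* if $|\mathrm{Kept}(r)\cap I|\ge\eta q|I|/48$. Give the safe survivors rank 0 as well. Since $w(\mathcal F_r|I)\le g|I|$, Lemma 5(3) shows that they are $\eta\omega/48$-supported by $\mathrm{Kept}(R)$.

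Let $\mathcal U_r$ be the family of unsafe members of $\mathcal F_r$. Apply (E1) with the blocked nodes as the marked ones. In every $I\in\mathcal F_r$, points of $H_r$ of measure at least $\eta q|I|/24$ are never passed by $r$. Each of them is kept or lost. So an unsafe cell satisfies $|\mathrm{Lost}(r)\cap I|\ge\eta q|I|/48$. Summing over the maximal unsafe cells and using Lemma 5(2), we get
$$g\sum_ra(\mathcal U_r)\le Y. \tag{3}$$

If $j=0$, give the unsafe survivors rank $t$. Their weight is at most $Y$, so (b) holds. By Lemma 1(2), the cells of rank 0 are $\eta\omega/49$-supported, so (a) holds.

From now on let $j\ge1$. Final ranks mentioned in Steps 2–4 are assigned only to unsafe survivors. Safe survivors retain rank 0.

**Step 2: First sweeps.** Apply the induction hypothesis to the first sweep of each $r$, with the configuration $(\mathcal F_r,H_r)$ and the same $t$. The sweep has height $g$, and $\omega$ is replaced by $1.1\omega$. We obtain *provisional ranks* for the members of $\mathcal F_r$ that are live at the end of the sweep. Let $T_r$ be the set of points kept by the sweep.

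Points lost by the sweep are lost by $r$. Lemma 5 therefore gives
$$\sum_I2^{\text{provisional rank}(I)}|I|\ \le\ \sum_rw(\mathcal F_r)+D^t\Big(\frac{\kappa^{j-1}}{1.1}Y+\frac{(j-1)ha}B\Big). \tag{4}$$
Cells of provisional rank $t$ get final rank $t$.

For Steps 3 and 4, fix $k<t$ and put $\zeta_k=\eta\omega z_{j-1}\theta^k$. Let $\mathcal A_r\subseteq\mathcal F_r$ consist of the cells of provisional rank $k$, and let $\mathcal A=\bigcup_r\mathcal A_r$. The family $\mathcal A_r$ is $\zeta_k$-supported by $T_r$. It is determined before the coin of $r$ is tossed.

**Step 3: Borrowing empty space.** Let $\mathcal V$ be the union of the $\mathcal A_r$ over the runs that make a second sweep. Let $\mathcal W$ consist of the survivors of $R$ in the other $\mathcal A_r$. For a run without a second sweep, $T_r\subseteq\mathrm{Kept}(r)$. Hence $\mathcal W$ is $\zeta_k$-supported by $\mathrm{Kept}(R)$, by Lemma 5(3). Its members get final rank $k$.

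Call $Q\in\mathcal V$ *exposed* if $w(\mathcal W|Q)<w(\mathcal V|Q)$. A star on a family denotes its members that are contained in some exposed cell. A cell $I\in\mathcal V\setminus\mathcal V^*$ is not exposed, so
$$|\mathrm{Kept}(R)\cap I|\ \ge\ \zeta_k\,w(\mathcal W|I)\ \ge\ \zeta_k\,w(\mathcal V|I).$$
Thus $\mathcal V\setminus\mathcal V^*$ is also $\zeta_k$-supported by $\mathrm{Kept}(R)$. Its members get final rank $k$.

For every $Q\in\mathcal F$, in a typical play
$$w(\mathcal V|Q)\ \le\ \tfrac13w(\mathcal A|Q)+2g|Q|. \tag{E2}$$
To see this, let $l$ be the level of $Q$. The runs starting on levels at most $l$ contribute cells from at most $g$ levels, hence weight at most $g|Q|$. For every other run, $w(\mathcal A_r|Q)\le4AN|Q|/\Delta$ by (L2). These weights sum to at most $N|Q|$, and each is known before the corresponding coin is tossed. Apply Hoeffding–Azuma to the coins in chronological order, with $\lambda=|Q|$.

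Summing over the maximal exposed cells gives
$$w(\mathcal W^*)+2w(\mathcal V^*)\ \le\ 3w(\mathcal V^*)\ \le\ w(\mathcal A^*)+6ga. \tag{5}$$
So, inside the exposed cells, enough members of $\mathcal A$ have died to pay for raising the rank of $\mathcal V^*$ by one.

**Step 4: Second sweeps.** Let $r$ make a second sweep, and put $\eta'=\zeta_kg/B\ge\beta\eta$. Call $I\in\mathcal A_r$ *thin* if $|T_r\cap I|<\eta'|I|$. By Lemmas 1(3) and 5(1), the thin cells of all runs have total weight at most $ha/B$. Thin members of $\mathcal V^*$ get final rank $t$.

For each non-thin $Q\in\mathcal A_r$, let $\mathcal G_Q$ consist of the non-thin members of $\mathcal A_r|Q$. By Lemma 1(4), there is a set $H_Q\subseteq T_r\cap Q$ of measure $\eta'|Q|$ such that $(\mathcal G_Q,H_Q)$ is an $\eta'$-configuration for the second sweep. All these configurations are determined before that sweep starts.

Apply the induction hypothesis to each of them, with $t-k-1$ in place of $t$. Now $\omega$ is replaced by $1/(2g)$, and the lost points have measure at most $\eta'|Q|$. Since $(j-1)/B\le\kappa^{j-1}$, the resulting ranks $k'(I)$ satisfy
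$$\sum_I2^{k'(I)}|I|\ \le\ w(\mathcal G_Q)+97\,D^{t-k-1}\kappa^{j-1}g|Q|. \tag{6}$$

After $R$ ends, *select* for each such $r$ the maximal cells among the unsafe, non-thin members of $\mathcal A_r^*$. The selected cells of $r$ are disjoint and have total length at most $a(\mathcal U_r)$. The families $\mathcal G_Q$ of the selected cells are disjoint subfamilies of $\mathcal V^*$. Together they contain every unsafe, non-thin member of $\mathcal V^*$. Their members get final rank $k+1+k'(I)\le t$.

Once this is done for all $k<t$, every survivor has a rank.

**Step 5: Proof of (a).** Consider a selected cell $Q$ and a value $k'<t-k-1$. The points of $H_Q$ kept by the second sweep were passed by neither sweep, so they lie in $\mathrm{Kept}(r)\cap Q$. By induction and (1), they support the members of $\mathcal G_Q$ of rank $k'$ with constant
$$\frac{\eta'}{2g}\,z_{j-1}\theta^{k'}=\frac{z_{j-1}}{2B}\,\zeta_{k+k'}\ \ge\ u\,\zeta_{k+1+k'}.$$
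For fixed $k$ and $k'$, take the survivors in these families over all selected $Q$ and all $r$. By Lemmas 1(2) and 5(3), they are supported by $\mathrm{Kept}(R)$ with the same constant.

The survivors of final rank $i<t$ are therefore covered by:

* the two $\zeta_i$-supported families of Step 3;
* at most $u$ families from Step 4, each $u\zeta_i$-supported;
* if $i=0$, the idle survivors and the safe survivors, each $\zeta_0$-supported.

By Lemma 1(2), they are supported with constant $\zeta_i/5=\eta\omega z_j\theta^i$.

**Step 6: Proof of (b).** Fix $k<t$. Survivors in $\mathcal A\setminus\mathcal A^*$ and in $\mathcal W^*$ have final rank at most $k$. By (3), (6) and the bound on thin cells, the survivors in $\mathcal V^*$ contribute to the sum in (b) at most
$$2^{k+1}w(\mathcal V^*)+2^t\frac{ha}B+97\cdot2^{k+1}D^{t-k-1}\kappa^{j-1}Y.$$
By (5) and $g\le h/B$, all survivors in $\mathcal A$ then contribute at most
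$$2^kw(\mathcal A)+(6\cdot2^k+2^t)\frac{ha}B+97\cdot2^{k+1}D^{t-k-1}\kappa^{j-1}Y.$$
Sum over $k<t$, add the idle cells and the cells of provisional rank $t$, and use (4). The result is (b), because
$$(6+t)2^t\le D^t\qquad\text{and}\qquad\frac1{1.1}+\frac{194}{D-2}<\kappa.\qquad∎$$

## 6 Winning the Game

Lemma 6 preserves empty space in cells that are already live. The client must also stop the server from filling a cell in one go. It does so by splitting the calls below each node into many small portions.

**Grades.** The *grade* of a live cell is the least integer $\gamma$ with $0\le\gamma<u$ such that the empty fraction of the cell is at least $\theta^\gamma/4$. If there is no such $\gamma$, the grade is $u$. The *potential* of a family at a given moment is
$$\Phi=\sum2^{\mathrm{grade}(I)}|I|,$$
summed over its live members.

For $h=nB^d$ with $n\ge B$, the *cleanup* of height $h$ is the scheduler $S_d(\varepsilon/n)^n$. By (2), it misses each bottom node with probability at most $\varepsilon$.

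**Lemma 7.** *Let $\mathcal F$ be a family of live cells, owned in the region of a cleanup of height $h\le N$ and determined before it starts. In a typical play,*
$$\Phi_{\rm end}\le2\Phi_{\rm start}+h\,a(\mathcal F).$$

*Proof.* The potential of cells of grade $u$ cannot increase. For each $\gamma<u$, apply Lemma 6 to the standard configuration of the cells of grade $\gamma$, with $\eta=\theta^\gamma/4$ and $t=u-\gamma-1$. Here $\omega=\varepsilon/h$ and $Y\le48h\,a(\mathcal F)/\varepsilon$.

For $k<t$, apply Lemma 1(3) with $\lambda=h/B$. Apart from weight $h\,a(\mathcal F)/B$, the survivors of rank $k$ have an empty fraction of at least $\eta\varepsilon z_d\theta^k/B$. By (1), this is at least $\eta\theta^{k+1}$, so their grade is at most $\gamma+k+1$. For $k=t$ this bound on the grade is automatic. Hence
$$\Phi_{\rm end}\le2\Phi_{\rm start}+\Big[uD^u\Big(\frac{48\kappa^d}\varepsilon+\frac dB\Big)+\frac{u^22^u}B\Big]h\,a(\mathcal F).$$
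We have $D^u\le2^{84s}$, $\kappa^d\le2^{-104s}$, $1/\varepsilon=2^{13s}$ and $B=2^{2000s}$. So the bracket is at most 1. ∎

**The client's scheduler.** For $0\le i\le s$ we define schedulers $P_i$ and $C_i$ of height $h_i=B^{d+1}b^i$. The scheduler $P_0$ outputs all bottom nodes in order. For $i\ge1$, let $P_i=C_{i-1}^{\,b}$.

The scheduler $C_i$ first colors its bottom nodes independently. Color 3 has probability $\delta$, and colors 1 and 2 have probability $(1-\delta)/2$ each. It then does the following from its starting node.

1. *First pass:* run $P_i$, forwarding the outputs of color 1.
2. *Second pass:* run $P_i$ again, forwarding the outputs of color 2.
3. Run the cleanup of height $h_i$, forwarding all outputs not forwarded before.

The client runs $C_s$ at the root and calls the leaves that it outputs.

Each $C_i$ misses a given bottom node with probability at most $\varepsilon$. So a pass misses it with probability at most $b\varepsilon=\delta$. Consequently, $C_i$ outputs a given node during its cleanup with probability at most $2\delta$. At any given node, at most $2^{s-i}$ runs of $C_i$ start.

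**Lemma 8.** *Let $i\ge1$. Let $\mathcal F$ be a family of live cells, owned in the region of a run of $P_i$ and determined before it starts. In a typical play,*
$$\Phi_{\rm end}\le4\Phi_{\rm start}+2h_i\,a(\mathcal F).$$

*Proof.* Fix $\gamma<u$ and take the standard configuration of the cells of grade $\gamma$, with $\eta=\theta^\gamma/4$. Consider a layer run $r$, which is a run of $C_{i-1}$, and a cell $I$ in its configuration.

Apply (E1) with the nodes of color 3 as the marked ones. Points of $H_r\cap I$ of measure at least $\delta\eta|I|/2$ are not passed by $r$ before its cleanup begins. At that moment each of them is empty or lost. So either $I$ has an empty fraction of at least $\delta\eta/4\ge\theta\eta$, or
$$|\mathrm{Lost}(r)\cap I|\ge\delta\eta|I|/4.$$
By Lemma 5(2), $\sum_r|\mathrm{Lost}(r)|\le\eta\,a(\mathcal F)$. The cells of one layer run lie on $h_{i-1}$ levels. Hence the cells of the second kind have total weight at most $4h_{i-1}a(\mathcal F)/\delta$.

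Now take all grades together. For each $r$, evaluate the potential of the members of $\mathcal F$ owned in its region at the start of its cleanup. The sum of these potentials is at most twice the initial potential of the same cells, plus
$$\frac{4u2^u}{\delta b}\,h_i\,a(\mathcal F)\ \le\ \tfrac12h_i\,a(\mathcal F).$$
Apply Lemma 7 to each cleanup. By Lemma 5(1), its error terms sum to at most $h_i\,a(\mathcal F)$. By (L3), the potential of a cell does not increase between the end of its layer run and the end of the pass. Nor does the potential of an idle cell increase. ∎

*Proof of Theorem 4.* A cell is *born* at the end of a run of $C_0$ if it is live, is owned in the region of that run, is at most three quarters filled, and has not been born before. A newborn cell has grade 0.

Call a cell *complete* if at the end of the play it is live and its empty fraction is less than $\eta_0$. Such a cell has grade $u$. We show that the complete cells have small weight.

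**Complete cells that were born.** For a run $R$ of $C_i$, consider the cells born in the runs of $C_0$ that are components of $R$. Take their potential at the end of $R$. Let $\Psi_i$ be the sum of these potentials over all runs of $C_i$.

The total filled measure is at most $A$. So on each level the cells that are ever live have weight at most $4A$, and $\Psi_0\le4AN$.

Let $R$ be a run of $C_i$ at $v$, with $i\ge1$. For $e=1,2$, let $\Phi_e$ be the potential, at the end of pass $e$, of the cells born in components of that pass. By (L3), the sum of $\Phi_1+\Phi_2$ over all $R$ is at most $\Psi_{i-1}$.

Apply Lemma 8 to the second pass and the cells born in the first. Then apply Lemma 7 to the cleanup and the cells born in either pass. By (L2), in a typical play $R$ contributes to $\Psi_i$ at most
$$8\Phi_1+2\Phi_2+5h_i\cdot4A\Delta^{-|v|}.$$
The starting nodes $v$ lie on $N/h_i$ levels, and each is used at most $2^s$ times. Therefore
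$$\Psi_i\le8\Psi_{i-1}+20\cdot2^sAN,$$
which gives $\Psi_s\le4\cdot16^sAN\le2^{5s}N$. So in a typical play the complete cells that were born have weight at most $2^{-u}\Psi_s\le2^{-s}N$.

**Complete cells that were never born.** Fix a non-leaf node $v$. Every call below $v$ takes place in one of two situations. It is made during a run of $C_0$ whose region contains $v$; we call such a run a *visit* to $v$. Or it is made during the cleanup of a run of some $C_i$, $i\ge1$, whose region contains $v$; we call such a call *late for $v$*.

In a typical play,
$$\text{each visit to }v\text{ calls at most a fraction }2^{1-s}\text{ of the leaves below }v. \tag{E3}$$
Indeed, a possible visit is specified by the pass numbers $e_1,\dots,e_s\in\{1,2\}$ in the enclosing runs of $C_1,\dots,C_s$. Imagine the colors of all possible runs drawn in advance. The visit can call a leaf only if, for every $i$, the ancestor of that leaf at the bottom of the enclosing run of $C_i$ has color $e_i$. This has probability at most $2^{-s}$. All these ancestors lie strictly below $v$. So the fraction of such leaves is an average of $\Delta$ independent variables in $[0,1]$, one for each child of $v$, and Hoeffding's inequality gives (E3).

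Let $I$ be a complete cell with owner $v$ that was never born. It has been pure for $v$ throughout the play. So at the end of each visit to $v$ it was less than one quarter filled or more than three quarters filled.

Cut the play at the ends of these visits. In one of the resulting periods, more than half of $I$ is filled. This period contains at most one visit, which by (E3) fills at most $2^{1-s}A|I|=|I|/4$. So at least a quarter of $I$ is filled by calls that are late for $v$.

Fix a level $l$. The probability that a given leaf is called late for its ancestor on level $l$ is at most
$$\sum_{i=1}^s2^{s-i}\cdot2\delta\le2^{s+1}\delta.$$
Counting only typical plays, the expected weight of complete, unborn cells on level $l$ is thus at most $4A\cdot2^{s+1}\delta=2^{-s}$.

**Counting starved nodes.** Each leaf is missed with probability at most $\varepsilon$. So a given node has at most half of its leaves called with probability at most $2\varepsilon$. Any other node that is not starved owns a complete cell. The fraction of such owners on a level is at most the weight of the complete cells on that level.

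Averaged over the $N$ levels, the expected fraction of nodes that are not starved is therefore at most
$$2\varepsilon+2^{-s}+2^{-s}+\Pr[\text{the play is not typical}]<\tfrac12.$$
Hence some play is won by the client. The server's strategy was arbitrary, so by finite determinacy the client has a winning strategy. ∎

## 7 Proof of Theorem 2

We let the universal machine act as the server. A call of a leaf will be a recursive call of the whole construction, and the server's answer will be the program space which that call forces the machine to use. Each step of the recursion raises the ratio of used space to requested mass by $\eta_0/2$.

Put $\alpha_t=1+t\eta_0/2$, and let $T$ be the least integer with $\alpha_T>A$. Then $T=2^{O(s^2)}$. Put $\sigma_t=\Delta^{-N(T-t)}$ for $0\le t\le T$.

Identify a program $p$ in the usual way with a dyadic subinterval of $[0,A)$ of length $A2^{-\ell(p)}$. Divide $[0,A)$ into atoms of length $\eta_0\sigma_0/2$. Let $\Omega(x)$ be the union of the intervals of programs describing $x$, counting only intervals at least as long as an atom. These sets are uniformly enumerable. Moreover, $\Omega(xy)\subseteq\Omega(x)$, and incomparable strings have disjoint sets.

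**The procedure.** For $t\le T$ we define a procedure $F_t(x)$. It deposits mass on extensions of $x$ and, if it terminates, returns a subset of $\Omega(x)$.

* If $t=0$, deposit mass $\sigma_0$ on $x$.
* If $t>0$, identify the nodes of level $l$ in the game tree with the strings $x0y$, where $\ell(y)=lN$. Play the client's winning strategy in the space $[0,A)$, taking $\sigma_t$ as the unit of length. When the strategy calls a leaf $v$, execute $F_{t-1}(v)$ and use the returned set as the server's answer. After the play, execute $F_{t-1}(x1y)$ for every leaf $x0y$ that was not called.
* In both cases, finish by waiting until a part of $\Omega(x)$ of measure at least $\alpha_t\sigma_t$ has been enumerated. Return a union of atoms in $\Omega(x)$ of exactly this measure.

The server's answers are legal. They are disjoint, and each has measure $\alpha_{t-1}\sigma_{t-1}\le A\Delta^{-N}\sigma_t$. The game is finite, so a winning strategy can be found by exhaustive search.

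By induction, $F_t$ deposits total mass at most $\sigma_t$, and exactly $\sigma_t$ if it reaches its final wait. Execute $F_T(\epsilon)$, and let $\nu_s(x)$ be the total mass ever deposited on $x$ and its extensions. Whether or not the procedure terminates, $\nu_s$ is a semimeasure, enumerable uniformly in $s$. It vanishes on strings longer than
$$n_s=T(N^2+1)=2^{O(s^2)}.$$

**Claim 9.** *There is a string $x$ with $A\,2^{-Km(x)}<\nu_s(x)$.*

*Proof.* Suppose there is none. Lengths of program intervals are powers of two. So whenever $\sigma\in[\sigma_0,1]$ is a power of two and $\nu_s(x)>\sigma/2$, the set $\Omega(x)$ contains a dyadic interval of length $\sigma$.

We show by induction on $t$ that every invocation of $F_t$ terminates. For $t=0$ this follows from the preceding remark. For $t>0$, all $\Delta^N$ recursive invocations made by $F_t(x)$ terminate. They return disjoint subsets of $\Omega(x)$ of total measure $\alpha_{t-1}\sigma_t$.

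The client wins the play, so on some level $l$ at least $\Delta^l/2$ nodes are starved. For each starved node $v$ on that level, $\nu_s(v)>\sigma_t\Delta^{-l}/2$. Hence $\Omega(v)$ contains a cell $I_v$ of level $l$.

The cell $I_v$ is disjoint from the sets returned at strings incomparable with $v$, including all strings $x1y$. In particular it is pure for $v$. Since $v$ is starved, a part of $I_v$ of measure at least $\eta_0\sigma_t\Delta^{-l}$ lies outside all the returned sets. The cells $I_v$ are pairwise disjoint, so
$$|\Omega(x)|\ \ge\ \alpha_{t-1}\sigma_t+\eta_0\sigma_t/2\ =\ \alpha_t\sigma_t.$$
Thus the final wait ends, which completes the induction.

It follows that $F_T(\epsilon)$ returns a subset of $[0,A)$ of measure $\alpha_T>A$. This is impossible. ∎

The string $x$ of Claim 9 has $\nu_s(x)>0$, so $\ell(x)\le n_s$. The mixture $\sum_ss^{-2}\nu_s$, taken over all sufficiently large $s$, is an enumerable semimeasure. Therefore
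$$KM(x)\le-\log\nu_s(x)+2\log s+O(1),\qquad Km(x)>-\log\nu_s(x)+s-3.$$
The gap at $x$ is at least $s-2\log s-O(1)$. Given $n$, we can choose $s=\Omega(\sqrt{\log n})$ with $n_s\le n$. This proves Theorem 2. ∎

## 8 Discussion

**Conclusion.** Replacing the sum over all programs by the shortest program can cost $\Omega(\sqrt{\log n})$ bits of log-loss within $n$ observations. The same loss remains possible after any given past. The proof used only that the description relation is enumerable and that comparable programs describe comparable strings. It therefore applies to all the usual variants of monotone machines, and to every finite alphabet with at least two symbols.

**Computable environments.** For a computable measure $\mu$, one has $Km(x)\le-\log\mu(x)+O(1)$ [Lev73]. So the gap stays bounded along every sequence that is Martin-Löf random for a computable measure. Theorem 2 shows how badly this coding inequality can fail when computable measures are replaced by enumerable semimeasures, the class on which Solomonoff's mixture is built.

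**Open problems.** We have proved no new upper bound, and we made no attempt to optimize $c$. The square root arises twice in the construction. There are $\Theta(s)$ scales, with ratio $2^{\Theta(s)}$ between consecutive ones. There are also $\Theta(s)$ grades, each allowing the empty space to shrink by a factor $2^{\Theta(s)}$. A larger lower bound along these lines would have to reduce both costs. Is $\sqrt{\log n}$ the exact order of the largest gap?
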